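# METRIC SUBREGULARITY UNDER A POINTWISE STRONG BCQ: A FINITENESS THEOREM FOR FINITE DIMENSIONAL SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coderivative criterion of Zheng and Ng for metric subregularity of a convex multifunction needs one constant for all nearby solutions, unless the solution set is locally a cone. For a closed, finite dimensional solution set $A$ in a normed space, we determine when this uniformity can be dropped. The strong basic constraint qualification on a nonempty set $D\subset A$, with constants depending on the point, forces subregularity at $a$ for all convex multifunctions with solution set $A$ if and only if finitely many tangent cones based in $D$ cut out $A$ near $a$. Otherwise we construct a Lipschitz convex inequality that violates an error bound of any prescribed rate. In every infinite dimensional Banach space we construct a solution set for which this characterization fails.

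**Mathematics Subject Classification.** 90C31, 90C25, 49J53, 52A20.

*Keywords and phrases.* Metric subregularity, strong BCQ, tangent cone, error bound.

## 1. INTRODUCTION

Let $X,Y$ be normed spaces, $F:X\to2^Y$ a convex multifunction and $b\in Y$. Write $A=F^{-1}(b)$ for the solution set of

$$b\in F(x).\tag{GE}$$

Metric subregularity of (GE) at $a\in A$ means that, for some $\tau>0$, the estimate

$$d(x,A)\le\tau\, d(b,F(x))\tag{1.1}$$

holds on a neighborhood of $a$. Its dual counterpart is the *strong basic constraint qualification* (strong BCQ) at $u\in A$, which asks for a constant $\tau>0$ with

$$N(A,u)\cap B_{X^*}\subset\tau D^*F(u,b)(B_{Y^*}).\tag{1.2}$$

We call $A$ *conic at $a$* if it coincides near $a$ with $a+C$ for some convex cone $C$. Extending their work [12] on closed multifunctions between Banach spaces, Zheng and Ng obtained the following ([13], Thms. 3.2, 3.3 and 3.5).

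**Theorem 1.1.** *Let $a\in A=F^{-1}(b)$.*

(i) *If $A$ is complete, then (GE) is metrically subregular at $a$ exactly when (1.2) holds at all $u\in A$ near $a$ with one and the same $\tau$.*

(ii) *If $A$ is conic at $a$, then the strong BCQ at $a$ alone implies metric subregularity at $a$.*

No uniformity is involved in (ii). This suggests asking for which other solution sets the constant in (i) may depend on $u$.

The closest results that we know either retain the conic hypothesis or restrict the constraint. Meng, Roshchina and Yang [10] studied conic points under the name of exact tangent approximation. Huang and Wei ([6], Thm. 3.2) and Li, Meng and Yang [8] gave one-point formulas for the modulus at such points. Uniformity is known to be automatic for finitely many differentiable convex inequalities and for differentiable convex inclusions with polyhedral targets [4,5,9,13]; see [7] for smooth cones.

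On the negative side, Hu [5] showed by an example that the plain BCQ at one point does not imply subregularity there. Bauschke, Borwein and Tseng [2] found cones in $\mathbb R^4$ that have the strong conical hull intersection property but are not boundedly linearly regular. Their solution set is a cone, so by (ii) the strong BCQ already fails at its apex.

To formulate the question, we fix the solution set and let $F$ vary.

**Definition 1.2.** Let $A\subset X$ be closed and convex, $a\in A$ and $\emptyset\ne D\subset A$. Consider all convex generalized equations on $X$ with solution set $A$ that satisfy the strong BCQ at each $u\in D$, with a constant $\tau(u)$ depending on $u$. We call $D$ a *test set at $a$* if all of them are metrically subregular at $a$. We call $D$ a *global test set* if each of them satisfies (1.1) on all of $X$ for some $\tau$.

In this paper we find all test sets when $A$ is finite dimensional.

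- There are finitely many faces of $A$, the empty face being allowed, such that $D$ is a test set at $a$ exactly when it meets each of them (Thm. 3.3). Hence every test set contains a finite one. The same finiteness holds for global test sets (Thm. 3.7).
- If $D$ misses one of these faces, there is a Lipschitz convex inequality with solution set $A$ that satisfies the strong BCQ on $D$ and violates an error bound of any prescribed rate. For semialgebraic $A$, any prescribed Hölder bound is violated by a semialgebraic example (Prop. 4.1).
- All neighborhoods of $a$ in $A$ are test sets at $a$ if and only if $A$ is conic at $a$ (Cor. 3.4).

Thus, for finite dimensional $A$, the hypothesis of Theorem 1.1(ii) cannot be replaced by any weaker condition on $A$, even if the strong BCQ is assumed at every solution near $a$.

Section 5 gives two examples in an arbitrary infinite dimensional Banach space. In the first, every neighborhood of $a$ in $A$ is a test set but no finite set is. In the second, the strong BCQ holds at every solution and subregularity holds at none.

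## 2. PRELIMINARIES

We write $B_X$ for the closed unit ball and $B(a,\delta)$ for an open ball. For a convex set $A$ and $u\in A$, $N(A,u)$ is the normal cone, and

$$T_u:=u+\operatorname{cl}\big(\mathbb R_+(A-u)\big)$$

is the tangent cone translated to $u$. Thus $A\subset T_u$. The relation $x^*\in D^*F(u,b)(y^*)$ means that $\langle x^*,x-u\rangle\le\langle y^*,y-b\rangle$ whenever $y\in F(x)$.

A *residual* for a nonempty closed convex set $A$ is a convex, 1-Lipschitz function $f:X\to[0,+\infty)$ whose zero set is $A$. We identify it with (GE) for $F(x)=[f(x),+\infty)$ and $b=0$. Then $d(b,F(x))=f(x)$, and (1.2) reads

$$N(A,u)\cap B_{X^*}\subset\tau\,\partial f(u).\tag{2.1}$$

A *rate function* is a nondecreasing function $\omega:(0,+\infty)\to(0,+\infty)$.

The first lemma is implicit in [13].

**Lemma 2.1.** (i) *If $A=F^{-1}(b)$ and (1.2) holds, then $d(x,T_u)\le\tau d(b,F(x))$ for all $x\in X$.*

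(ii) *If $f$ is a residual for $A$, $u\in A$ and $d(\cdot,T_u)\le\tau f$, then (2.1) holds.*

*Proof.* (i) Let $x\notin T_u$. By separation ([13], Lem. 2.4), some $x^*\in N(A,u)$ of norm one satisfies $\langle x^*,x-u\rangle=d(x,T_u)$. By (1.2), this number is at most $\tau\|y-b\|$ for every $y\in F(x)$.

(ii) For $x^*\in N(A,u)\cap B_{X^*}$ and $x\in X$ we have $\langle x^*,x-u\rangle\le d(x,T_u)\le\tau f(x)$. Since $f(u)=0$, this gives (2.1). □

The next lemma turns a geometric condition into a counterexample.

**Lemma 2.2.** *Let $A$ be closed and convex and $\emptyset\ne U\subset A$. Suppose that a function $w:U\to(0,1]$, points $x_n\in X\setminus A$ and positive numbers $\eta_n\to0$ satisfy*

$$u\in U,\quad x_n\notin T_u\quad\Longrightarrow\quad w(u)\le\eta_n.\tag{2.2}$$

*Put $d_n:=d(x_n,A)$. Then for every rate function $\omega$ there is a residual $f$ for $A$ that satisfies the strong BCQ at each point of $U$ and has $f(x_n)\le d_n\,\omega(d_n)$ for all $n$.*

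*Proof.* Let $\theta(t):=\int_0^t\min\{1,\omega(s)\}\,ds$. This function is convex, increasing and 1-Lipschitz, and $0<\theta(t)\le t\omega(t)$ for $t>0$. For $u\in U$ put

$$c(u):=\min\big(\{1\}\cup\{\omega(d_n):\eta_n\ge w(u)\}\big).$$

Only finitely many $n$ occur here, so $c(u)>0$. The function

$$f(x):=\max\Big\{\theta(d(x,A)),\ \sup_{u\in U}c(u)\,d(x,T_u)\Big\}\tag{2.3}$$

is a residual for $A$. By Lemma 2.1(ii) it satisfies (2.1) at $u\in U$ with $\tau=1/c(u)$.

If $d(x_n,T_u)>0$, then (2.2) gives $c(u)\le\omega(d_n)$. As $d(x_n,T_u)\le d_n$, the bound on $f(x_n)$ follows. □

The following is a local form of a known fact on bounded linear regularity (cf. [1]).

**Lemma 2.3.** *Let $A$ be closed, convex and finite dimensional. Suppose that $a,u_1,\dots,u_k\in A$ and $\delta>0$ satisfy*

$$A\cap B(a,\delta)=T_{u_1}\cap\dots\cap T_{u_k}\cap B(a,\delta).\tag{2.4}$$

*Then there is $\kappa>0$ such that $d(x,A)\le\kappa\max_j d(x,T_{u_j})$ for all $x$ near $a$.*

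*Proof.* We may assume that $0$ lies in the relative interior $\operatorname{ri}(A)$. Let $V:=\operatorname{span}A$ and take $r>0$ with $V\cap rB_X\subset A$. Put $\kappa:=1+2(\|a\|+2)/r$ and $\delta':=\min\{1,\delta/(1+\kappa)\}$.

Let $x\in B(a,\delta')$ and $\max_jd(x,T_{u_j})<\varepsilon<\delta'$. Choose $c_j\in T_{u_j}\subset V$ with $\|x-c_j\|<\varepsilon$. For every $j$,

$$z:=\frac{r}{r+2\varepsilon}\,c_1=\frac{r}{r+2\varepsilon}\,c_j+\frac{2\varepsilon}{r+2\varepsilon}\cdot\frac{r(c_1-c_j)}{2\varepsilon}\in T_{u_j}.$$

Moreover $\|x-z\|\le\varepsilon+2\varepsilon\|c_1\|/r\le\kappa\varepsilon$. Hence $z\in B(a,\delta)$, and $z\in A$ by (2.4). Now let $\varepsilon$ decrease to $\max_jd(x,T_{u_j})$. □

We also need two elementary devices, neither of them new. The first is the decomposition into irreducible components, applied to finite unions of affine subspaces. The second is the lexicographic expansion of a sequence.

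**Lemma 2.4.** *Let $E_\delta$, $\delta>0$, be nonempty subsets of $\mathbb R^m$ that increase with $\delta$. There are $\delta_0>0$ and affine subspaces $L_1,\dots,L_k$ such that*

(a) *$E_{\delta_0}\subset L_1\cup\dots\cup L_k$;*

(b) *for all $j$ and all $\delta>0$, the set $E_\delta\cap L_j$ is nonempty and is not covered by finitely many proper affine subspaces of $L_j$.*

*Proof.* Finite unions of affine subspaces are algebraic sets, so by Hilbert's basis theorem they satisfy the descending chain condition. Among those that contain some $E_\delta$, choose a minimal one, say $Z\supset E_{\delta_0}$. Write $Z=L_1\cup\dots\cup L_k$ with no $L_j$ contained in another.

Suppose that $E_\delta\cap L_j\subset Z'$, where $Z'$ is a finite, possibly empty, union of proper affine subspaces of $L_j$. Then $Z'\cup\bigcup_{i\ne j}L_i$ contains $E_{\min\{\delta,\delta_0\}}$. It does not contain $L_j$, because a real affine space is not a finite union of proper affine subspaces. This contradicts the minimality of $Z$. □

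**Lemma 2.5.** *Let $W$ be a real vector space of finite dimension $s\ge1$, and let $\{\varphi_n\}$ be a sequence in $W$ all of whose subsequences span $W$. There is a basis $\ell_1,\dots,\ell_s$ of $W$ such that, along a subsequence,*

$$\varphi_n=\sum_{i=1}^st_{i,n}\ell_i,\qquad t_{i,n}>0,\qquad \frac{t_{i+1,n}}{t_{i,n}}\to0\quad(1\le i<s).\tag{2.5}$$

*Proof.* Give $W$ a Euclidean norm. Only finitely many $\varphi_n$ vanish, so we may assume that $\varphi_n/|\varphi_n|\to\ell_1$. Write $\varphi_n=t_{1,n}\ell_1+\varphi_n'$ with $\varphi_n'\perp\ell_1$. Then $t_{1,n}>0$ for large $n$, and $|\varphi_n'|/t_{1,n}\to0$. Every subsequence of $\{\varphi_n'\}$ spans $\ell_1^\perp$, so the result follows by induction on $s$. □

## 3. THE MAIN RESULTS

In this section $X$ is any normed space, $A\subset X$ is closed, convex and finite dimensional, and $a\in A$. We first attach to $(A,a)$ a finite family $\mathcal G$ of faces.

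If $a\in\operatorname{ri}(A)$, let $\mathcal G$ be the empty family. Otherwise translate so that $0\in\operatorname{ri}(A)$, and identify $V:=\operatorname{span}A$ with $\mathbb R^m$, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. The polar set

$$K:=\{y\in V:\langle y,z\rangle\le1\ \ \forall z\in A\}$$

is compact. Its support function $p(z):=\max_{y\in K}\langle y,z\rangle$ is the Minkowski functional of $A$. So $A=\{z\in V:p(z)\le1\}$ and $p(a)=1$. Every nonzero normal $y\in V$ to $A$ at $u$ has $\langle y,u\rangle>0$, and therefore

$$T_u=\{x\in V:\ \langle y,x\rangle\le1\text{ for all }y\in K\text{ with }\langle y,u\rangle=1\}\qquad\forall u\in A.\tag{3.1}$$

The set $\Omega$ of points of differentiability of $p$ is dense in $V$. For $z\in\Omega$, the gradient $\nabla p(z)$ is the only $y\in K$ with $\langle y,z\rangle=p(z)$ (see [11], Sect. 25). Apply Lemma 2.4 to

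$$E_\delta:=\{\nabla p(z):z\in\Omega\cap B(a,\delta)\}.$$

With the resulting $\delta_0$ and $L_1,\dots,L_k$, put

$$G_j:=\{u\in A:\langle y,u\rangle=1\ \ \forall y\in L_j\},\qquad\mathcal G:=\{G_1,\dots,G_k\}.$$

By (b), $L_j$ is the affine hull of $L_j\cap K$. Hence $G_j$ is a closed face of $A$, possibly empty, and $0\notin G_j$.

In the next two lemmas $a\notin\operatorname{ri}(A)$.

**Lemma 3.1.** *If $u_j\in G_j$ for $j=1,\dots,k$, then (2.4) holds with $\delta=\delta_0$.*

*Proof.* Since $A\subset T_{u_j}\subset V$, it suffices to show that each $x\in V\cap B(a,\delta_0)$ with $p(x)>1$ lies outside some $T_{u_j}$. For $z\in\Omega\cap B(a,\delta_0)$ close enough to $x$, the vector $y:=\nabla p(z)\in K$ satisfies

$$\langle y,x\rangle=p(z)+\langle y,x-z\rangle>1.$$

By (a), $y\in L_j$ for some $j$, so $\langle y,u_j\rangle=1$. Now (3.1) gives $x\notin T_{u_j}$. □

The key step is to find a single sequence of infeasible points that eventually lies in every tangent cone based outside a given $G_j$.

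**Lemma 3.2.** *Let $G\in\mathcal G$ and $U:=A\setminus G$. There are $w:U\to(0,1]$, points $x_n\in V\setminus A$ converging to $a$, and positive numbers $\eta_n\to0$ that satisfy (2.2). If $A$ is semialgebraic, so are $U$ and $w$.*

*Proof.* Let $G=G_j$, $L:=L_j$ and $s:=\dim L+1$. By (b) we can choose, one after another, points $z_n\in\Omega\cap B(a,1/n)$ such that $y_n:=\nabla p(z_n)$ lies in $L$ but not in the affine hull of any $s-1$ or fewer earlier terms. Then any $s$ terms of $\{y_n\}$ are affinely independent.

Since $p(z_n)\to1$, we may discard finitely many terms and replace $z_n$ by $z_n/p(z_n)$. The gradients are unchanged, and now $p(z_n)=1$ and $z_n\to a$.

Let $W$ be the linear span of the affine functions $\langle y,\cdot\rangle-1$ with $y\in L$. Then $\dim W=s$, and $G$ is the set of common zeros of $W$ in $A$. Any $s$ of the functions $\varphi_n:=\langle y_n,\cdot\rangle-1$ form a basis of $W$. By Lemma 2.5 we may pass to a subsequence for which (2.5) holds.

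For $u\in U$, let $i(u)$ be the least $i$ with $\ell_i(u)\ne0$. Define

$$w(u):=\frac{|\ell_{i(u)}(u)|}{|u|+|\ell_1(u)|+\dots+|\ell_s(u)|}\in(0,1].$$

The $\ell_i$ are affine, so $U$ and $w$ are semialgebraic when $A$ is.

For fixed $n$, the compact sets $\{y\in K:(1+\varepsilon)\langle y,z_n\rangle\ge1\}$ decrease to $\{y_n\}$ as $\varepsilon\downarrow0$. Hence there is $\varepsilon_n\in(0,1/n)$ such that $x_n:=(1+\varepsilon_n)z_n$ satisfies

$$y\in K,\quad\langle y,x_n\rangle>1\quad\Longrightarrow\quad|y-y_n|\le t_{s,n}/n.\tag{3.2}$$

We have $p(x_n)>1$ and $x_n\to a$. Let $\eta_n$ be the largest of the numbers

$$\frac{t_{s,n}}{n\,t_{i,n}}\quad(1\le i\le s),\qquad\frac{t_{l,n}}{t_{i,n}}\quad(1\le i<l\le s).$$

By (2.5), $\eta_n\to0$.

Suppose that $u\in U$ and $x_n\notin T_u$. By (3.1) there is $y\in K$ with $\langle y,u\rangle=1<\langle y,x_n\rangle$. Then (3.2) gives

$$|\varphi_n(u)|=|\langle y_n-y,u\rangle|\le|u|\,t_{s,n}/n.$$

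Put $i:=i(u)$. The terms of (2.5) with index less than $i$ vanish at $u$, so

$$t_{i,n}|\ell_i(u)|\le\frac{t_{s,n}}{n}|u|+\sum_{l>i}t_{l,n}|\ell_l(u)|\le\eta_n\,t_{i,n}\Big(|u|+\sum_{l=1}^s|\ell_l(u)|\Big).$$

Thus $w(u)\le\eta_n$. □

**Theorem 3.3.** *Let $A$ be a closed, convex, finite dimensional subset of a normed space, and let $a\in A$. For a nonempty set $D\subset A$ the following are equivalent.*

(i) *$D$ is a test set at $a$.*

(ii) *Some finite subset of $D$ is a test set at $a$.*

(iii) *There are finitely many points of $D$ and a $\delta>0$ for which (2.4) holds.*

(iv) *$D$ meets every member of $\mathcal G$.*

*Moreover, for each $G\in\mathcal G$ and each rate function $\omega$ there is a residual $f$ for $A$ that satisfies the strong BCQ at every point of $A\setminus G$, while*

$$\liminf_{x\to a,\ x\notin A}\ \frac{f(x)}{\omega(d(x,A))}=0.\tag{3.3}$$

*Proof.* Lemmas 3.2 and 2.2 give the last assertion, since $f(x_n)/\omega(d_n)\le d_n\to0$. With $\omega(t)=t$, it shows that a set missing some $G\in\mathcal G$ is not a test set. Hence (i) ⇒ (iv).

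If $a\notin\operatorname{ri}(A)$, then (iv) ⇒ (iii) is Lemma 3.1. If $a\in\operatorname{ri}(A)$, then (iii) holds with any single $u\in D$, because $T_u$ lies between $A$ and its affine hull.

Lemmas 2.3 and 2.1(i) give (iii) ⇒ (ii), and (ii) ⇒ (i) is immediate. □

**Corollary 3.4.** *For $A$ and $a$ as in Theorem 3.3, the following are equivalent.*

(i) *$A\cap B(a,\delta)$ is a test set at $a$ for every $\delta>0$.*

(ii) *$\{a\}$ is a test set at $a$.*

(iii) *$A$ is conic at $a$.*

*If they fail, there is $\delta>0$ such that, for each rate function $\omega$, some residual for $A$ satisfies both (3.3) and the strong BCQ at every point of $A\cap B(a,\delta)$.*

*Proof.* As $A$ is closed, (iii) says that $A$ and $T_a$ agree near $a$. So (ii) ⇔ (iii) by Theorem 3.3. The members of $\mathcal G$ are closed, so (i) and (ii) both say that $a$ belongs to all of them. If $a\notin G$ for some $G\in\mathcal G$, choose $\delta$ with $G\cap B(a,\delta)=\emptyset$ and use the last assertion of the theorem. □

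The decisive faces can be empty, and they can be far from $a$.

**Example 3.5.** (1) Let $A$ be the Euclidean unit ball of $\mathbb R^m$, $m\ge2$, and let $|a|=1$. Each $E_\delta$ contains an open piece of the sphere, so $L_1=\mathbb R^m$ and $\mathcal G=\{\emptyset\}$. Not even $A$ itself is a test set at $a$.

(2) Let $A$ be the double cone $\{x\in\mathbb R^3:(x_1^2+x_2^2)^{1/2}+|x_3|\le1\}$ and $a=(1,0,0)$. For small $\delta$, the set $E_\delta$ consists of two circular arcs in the planes $y_3=\pm1$. These planes satisfy (a) and (b), and the corresponding faces are the two apexes $(0,0,\pm1)$. So the strong BCQ at both apexes implies subregularity at $a$. The strong BCQ at all points of $A$ except one apex does not.

**Remark 3.6.** Nonclosed solution sets are covered as well. Let $A_0$ be convex with closure $A$, and let $a\in A_0$ and $\emptyset\ne D\subset A_0$. Passing from $A_0$ to $A$ changes no distance, tangent cone or normal cone. So (iii) of Theorem 3.3 remains sufficient for generalized equations with solution set $A_0$.

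Conversely, given a residual $f$ for $A$, delete $(A\setminus A_0)\times\{0\}$ from its epigraph, in the manner of [13], Remark 3.1. What is left is the graph of a convex multifunction $F$ with $F^{-1}(0)=A_0$ and $d(0,F(x))=f(x)$. Its coderivatives at points of $A_0\times\{0\}$ are unchanged. Hence (iii) also remains necessary.

We turn to the global estimate.

**Theorem 3.7.** *Let $A$ be closed, convex and finite dimensional, and let $\emptyset\ne D\subset A$. Then $D$ is a global test set if and only if there are $u_1,\dots,u_k\in D$ and $\kappa>0$ such that*

$$d(x,A)\le\kappa\max_{j}d(x,T_{u_j})\qquad\forall x\in X.\tag{3.4}$$

*If $A$ is bounded, this holds exactly when $A$ is the intersection of finitely many of the cones $T_u$, $u\in D$.*

*Proof.* Sufficiency of (3.4) follows from Lemma 2.1(i). For the other assertions we use the following claim.

*Claim.* Suppose that $D$ is a test set at every point of $A$, and let $R>0$. Then there are a finite nonempty $D'\subset D$ and $\kappa'>0$ such that $g:=\max_{v\in D'}d(\cdot,T_v)$ satisfies

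$$d(x,T_u)\le\kappa' g(x)\qquad\forall x\in X,\ \forall u\in A\cap RB_X.\tag{3.5}$$

Indeed, $A\cap RB_X$ is compact. By Theorem 3.3 and Lemma 2.3, we can choose $D'$ and $\kappa'$ so that $d(\cdot,A)\le\kappa'g$ on a neighborhood of this set. Let $u$ belong to it, let $x\in X$ and put $x_t:=u+t(x-u)$. Since $g$ is convex and $g(u)=0$, for small $t>0$ we have

$$t\,d(x,T_u)=d(x_t,T_u)\le d(x_t,A)\le\kappa'g(x_t)\le t\kappa'g(x).$$

This proves the claim.

Now let $D$ be a global test set. It is then a test set at every point of $A$. By Theorem 3.3(iii), $A$ is relatively open in the convex set $\bigcap_{u\in D}T_u$. It is also closed, so the two sets are equal. Therefore

$$f(x):=\sup_{u\in D}\frac{d(x,T_u)}{1+\|u\|}$$

is a residual for $A$. It satisfies the strong BCQ on $D$, so $d(\cdot,A)\le\tau f$ for some $\tau>0$.

Apply the claim with $R=2\tau$. The terms of $f(x)$ with $\|u\|>R$ are at most $d(x,A)/(2\tau)$, so

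$$d(x,A)\le\max\{\tau\kappa'g(x),\ \tfrac12d(x,A)\}.$$

This gives (3.4).

Finally, (3.4) implies $A=\bigcap_jT_{u_j}$. Conversely, suppose that this equality holds and $A\subset RB_X$. By Theorem 3.3 the claim applies. Given $x$, let $u$ be a point of $A$ nearest to $x$. For $z\in A$, the convex function $t\mapsto\|x-u-t(z-u)\|$ attains its minimum over $[0,1]$ at $0$, so it is nondecreasing on $[0,+\infty)$. Hence $d(x,T_u)=d(x,A)$, and (3.5) yields (3.4). □

For instance, a compact convex subset of the plane is a global test set for itself only if it is a polygon, possibly degenerate. On the other hand, the set of symmetric matrices $M$ with $0\preceq M\preceq I$ has the global test set $\{0,I\}$.

## 4. APPLICATION TO ERROR BOUNDS FOR CONVEX INEQUALITIES AND INCLUSIONS

One might hope that uniformity is automatic for tame data, or for differentiable inclusions. We show that both classes contain counterexamples. We use the Tarski–Seidenberg theorem, curve selection and Puiseux expansions; see [3].

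**Proposition 4.1.** *Let $A$ be a closed convex semialgebraic subset of a Euclidean space $X$. Suppose that a nonempty set $D\subset A$ is not a test set at $a\in A$. Then for every $q\in(0,1]$ there is a semialgebraic residual $f$ for $A$ that satisfies the strong BCQ at each point of $D$, while no estimate $d(x,A)\le\tau f(x)^q$ holds near $a$.*

*Proof.* By Theorem 3.3, $D\subset U:=A\setminus G$ for some $G\in\mathcal G$. Take $w$ from Lemma 3.2 and put

$$\mu(x):=\sup\big(\{0\}\cup\{w(u):u\in U,\ x\notin T_u\}\big).$$

This function is semialgebraic. By (2.2), the point $(a,0)$ lies in the closure of $\{(x,\mu(x)):x\notin A\}$. Curve selection gives a semialgebraic arc $x(t)\notin A$ with $x(t)\to a$ and $\mu(x(t))\to0$ as $t\downarrow0$. Comparing the leading terms of Puiseux expansions, we find $\gamma\in(0,1]$ such that

$$\mu(x(t))\le d(x(t),A)^\gamma\quad\text{for small }t>0.$$

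Choose an integer $N>1/(q\gamma)$. Define $f$ by (2.3) with $c(u):=w(u)^N$ and $\theta(r):=\int_0^r\min\{1,s^N\}\,ds$. Then $f$ is a semialgebraic residual, and it satisfies the strong BCQ on $U$ by Lemma 2.1(ii). For $x=x(t)$ with $t$ small,

$$f(x)\le\max\{d(x,A)^N,\mu(x)^N\}\,d(x,A)\le d(x,A)^{1+N\gamma}.$$

Hence $f(x)^q/d(x,A)\to0$ along the arc. □

Next consider an inclusion $h(x)\in C$ with solution set $\Sigma$. We call it a *differentiable convex inclusion* if $C\subset Y$ is convex, $h:X\to Y$ is Gateaux differentiable at each point of $\Sigma$, and $x\mapsto h(x)-C$ is a convex multifunction. By [13], Lemma 5.3, its strong BCQ at $x\in\Sigma$ is

$$N(\Sigma,x)\cap B_{X^*}\subset\tau\,h'(x)^*\big(N(C,h(x))\cap B_{Y^*}\big).\tag{4.1}$$

The error bound criteria of Burke and Deng [4] and of [13], Theorem 5.4, require one $\tau$ for all nearby solutions.

**Proposition 4.2.** *Let $\Sigma\subset X$ be closed, convex and finite dimensional, and let $\bar x\in\Sigma$. The following are equivalent.*

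(i) *$\Sigma$ is conic at $\bar x$.*

(ii) *Whenever a differentiable convex inclusion with solution set $\Sigma$ satisfies (4.1) at all $x\in\Sigma$ near $\bar x$, with $\tau$ depending on $x$, there is $\kappa>0$ such that $d(x,\Sigma)\le\kappa\,d(h(x),C)$ near $\bar x$.*

*If (i) fails, then (ii) fails for a linear isometry $h$ and a closed set $C$.*

*Proof.* Theorem 1.1(ii) gives (i) ⇒ (ii). If (i) fails, take the residual $f$ of Corollary 3.4 with $\omega(t)=t$. Let $Y:=X\times\mathbb R$ with the sum norm, $h(x):=(x,0)$ and $C:=\operatorname{epi}(f)$. Since $f$ is nonnegative and 1-Lipschitz,

$$d(h(x),C)=\inf_{z\in X}\big(\|x-z\|+f(z)\big)=f(x).$$

So the solution set is $\Sigma$, and the error bound fails at $\bar x$.

For $x\in\Sigma$ and $x^*\in\partial f(x)$, the functional $(x^*,-1)$ lies in $N(C,h(x))\cap B_{Y^*}$ and is mapped to $x^*$ by $h'(x)^*$. Thus (2.1) implies (4.1). □

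## 5. INFINITE DIMENSIONAL SOLUTION SETS

Finite dimensionality cannot be removed from Theorem 3.3, Corollary 3.4 or Theorem 3.7. Our example rests on two familiar properties of the sets $E\subset\{1,2,\dots\}$ with $\sum_{n\in E}1/n<\infty$. Every infinite set of positive integers contains an infinite set of this kind, and no finite union of such sets is cofinite.

**Theorem 5.1.** *Every infinite dimensional Banach space $X$ contains a closed convex set $A$ with nonempty interior and a point $a\in A$ such that*

(i) *$A\cap B(a,\delta)$ is a test set at $a$ for every $\delta>0$, and $A$ is a global test set;*

(ii) *no finite subset of $A$ is a test set at $a$. In particular, $A$ is not conic at $a$.*

*Proof.* The assertions are invariant under equivalent renorming. So let $X=Z\times\mathbb R$ with the sum norm, where $Z$ is an infinite dimensional Banach space. Take a biorthogonal sequence $(e_n,e_n^*)_{n\ge0}$ in $Z\times Z^*$ with $\|e_n\|=2^{-n}$. The set

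$$C:=\Big\{z\in Z:\ \sum_{n\ge1}\frac{|\langle e_n^*,z\rangle|}{n}\le\langle e_0^*,z\rangle\Big\}$$

is a closed convex cone. Define convex 1-Lipschitz functions on $X$ by

$$g_0(z,r):=d(z,C)-r,\qquad g_n(z,r):=\frac{\langle e_n^*,z\rangle-1}{n\|e_n^*\|}-r\quad(n\ge1).$$

Let $A:=\{x\in X:g_n(x)\le0\ \forall n\ge0\}$ and $a:=0$. Then $A$ is the epigraph of the Lipschitz convex function $\sup_n g_n(\cdot,0)$. So it has nonempty interior, and

$$d(x,A)\le\max\big\{0,\ \sup_{n\ge0}g_n(x)\big\}\qquad\forall x\in X.\tag{5.1}$$

For a set $E$ with $s_E:=\sum_{n\in E}1/n<\infty$, put

$$u_E:=\Big(s_Ee_0+\sum_{n\in E}e_n,\ 0\Big).$$

Then $u_E\in A$, $\|u_E\|\le2s_E$, and $g_n(u_E)=0$ for all $n\in E$.

(i) Let (GE) have solution set $A$ and satisfy the strong BCQ at each $u\in A\cap B(a,\delta)$ with constant $\tau(u)$. Put $\rho(x):=d(b,F(x))$. The function $g_0$ is sublinear, so it is nonpositive on $T_a$. By Lemma 2.1(i),

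$$g_0\le d(\cdot,T_a)\le\tau(a)\rho.$$

For $n\ge1$ let $\tau_n:=\inf\{\tau>0:g_n\le\tau\rho\text{ on }X\}\in[0,+\infty]$. If $n\in E$, the affine function $g_n$ is nonpositive on $T_{u_E}$. The same lemma therefore gives

$$\tau_n\le\tau(u_E)\quad\text{whenever }n\in E\text{ and }s_E<\delta/2.\tag{5.2}$$

If $\limsup_n\tau_n=+\infty$, we could choose an infinite $E$ with $s_E<\delta/2$ along which $\tau_n\to+\infty$, contradicting (5.2). So there are $n_0$ and $\tau$ such that $g_n\le\tau\rho$ for $n=0$ and for all $n\ge n_0$. The remaining finitely many $g_n$ are negative near $a$, and (5.1) gives (1.1) near $a$.

If the strong BCQ holds on all of $A$, then also $\tau_n\le\tau(u_{\{n\}})<+\infty$ for every $n$. Thus $\sup_n\tau_n<+\infty$, and (1.1) holds on $X$ with a suitable constant.

(ii) For $u=(z,r)\in A$ let $I(u):=\{n\ge1:g_n(u)=0\}$. Note that $r\ge0$. If $r>0$, then $I(u)$ is finite, because $g_n(u)\to-r$. If $r=0$, then $z\in C$ and $\langle e_n^*,z\rangle=1$ for $n\in I(u)$. In both cases $\sum_{n\in I(u)}1/n<\infty$.

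Let $D\subset A$ be finite and nonempty. Then infinitely many $n$ lie outside $\bigcup_{u\in D}I(u)$. For these $n$ put $x_n:=2u_{\{n\}}$. We have $x_n\to a$ and $g_n(x_n)>0$, while $g_l(x_n)\le0$ for all $l\ne n$.

For $u\in D$ we have $g_n(u)<0$, so $u+t(x_n-u)\in A$ for small $t>0$. Thus $x_n\in T_u$, and (2.2) holds vacuously with $U=D$, $w=1$ and $\eta_n=1/n$. By Lemma 2.2, $D$ is not a test set at $a$. The last assertion follows from Theorem 1.1(ii). □

Together with Theorem 3.3, this shows that a Banach space is finite dimensional if and only if, for all of its closed convex subsets, every test set at a point contains a finite one.

A finite dimensional convex set is conic at each of its relative interior points. For such solution sets, the strong BCQ everywhere therefore implies subregularity somewhere. Even this fails in infinite dimensions.

**Theorem 5.2.** *Let $X$ be an infinite dimensional Banach space. There is a nonempty compact convex set $A\subset X$ such that, for every rate function $\omega$, some residual for $A$ satisfies the strong BCQ at every point of $A$ and satisfies (3.3) at every $a\in A$.*

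*Proof.* Take a biorthogonal sequence $(e_n,e_n^*)_{n\ge1}$ in $X\times X^*$ with $\|e_n\|=2^{-n}$. The operator $J:\ell^2\to X$, $J\xi:=\sum_n\xi_ne_n$, is compact and injective. Hence $A:=J(B_{\ell^2})$ is compact and convex.

Let $\{\beta^n\}$ be a dense sequence in $B_{\ell^2}$, and put

$$\alpha^n:=(1-1/n)\beta^n,\qquad x_n:=J\alpha^n+2e_n.$$

Since $\langle e_n^*,x_n\rangle>1$, we have $x_n\notin A$. Also $d(x_n,A)\to0$, and every point of $A$ is a cluster point of $\{x_n\}$. By Lemma 2.2, it suffices to verify (2.2) with $U=A$ and $\eta_n:=n2^{1-n}$.

Let $u=J\xi\in A$. If $\|\xi\|_2<1$, then $T_u\supset J(\ell^2)$ contains every $x_n$, and we put $w(u):=1$.

Suppose that $\|\xi\|_2=1$. If $\langle\xi,\zeta\rangle<1$, then $\xi+t(\zeta-\xi)\in B_{\ell^2}$ for small $t>0$. Therefore

$$T_u\supset\{J\zeta:\langle\xi,\zeta\rangle<1\}.\tag{5.3}$$

Put $M:=\sup\{\langle\xi,\zeta\rangle:\|J\zeta\|\le1\}\in(0,+\infty]$.

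If $M=+\infty$, there are $\zeta^k$ with $J\zeta^k\to0$ and $\langle\xi,\zeta^k\rangle\to-\infty$. The right side of (5.3) is then dense in $J(\ell^2)$. Again $T_u$ contains every $x_n$, and we put $w(u):=1$.

If $M<+\infty$, then $|\xi_n|\le2^{-n}M$ for all $n$, and we put $w(u):=\min\{1,1/M\}$. When $x_n\notin T_u$, (5.3) gives $\langle\xi,\alpha^n\rangle+2\xi_n\ge1$. Hence $1/n\le2\xi_n\le2^{1-n}M$, and so $w(u)\le\eta_n$. □
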